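# A short proof of the posterior inversion formulae for means of normalized random measures

Claude

*Autonomous unpublished manuscript*

James, Lijoi and Prünster (2010) expressed the posterior density and distribution function of a mean of a normalized random measure with independent increments (NRMI) in terms of its Poisson intensity. Their proof discretizes the sample space, differentiates a prior inversion formula $n$ times and passes to the limit. We derive the result directly from the Mecke formula, one gamma integral and one beta integral. The same argument covers mixtures of NRMI. The published statement needs repair: a kernel is misprinted, and absolute continuity can fail. We prove the corrected density formula, together with absolute continuity, wherever its integral converges absolutely, and we give a regularized form that holds for every NRMI and every finite mean.

*Keywords:* Bayesian nonparametrics; Cauchy–Stieltjes transform; Mecke formula; normalized random measures; posterior distribution; random means

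## 1. Introduction

The mean of a random probability measure is one of the few functionals whose law can be found exactly under a nonparametric prior. The subject begins with the work of Cifarelli and Regazzini [2] on the Dirichlet process. It is reviewed in [15], and recent developments can be found in [3]. For NRMI's, the prior law of a mean and an approximation to its posterior were obtained in [17], and mixtures were treated in [16]. Exact posterior formulae were then given by James, Lijoi and Prünster [12]. Their main result, Theorem 3.1, is the subject of this paper.

The proof in [12], the only one we know, has several layers. The random measure and the sample are discretized along a tree of partitions, as in [18]. Propositions 3 and 4 of [17] are used to express the discretized posterior density through $n$ derivatives of the prior distribution function, and to obtain weak convergence. The derivatives are taken under an oscillatory integral and expanded as the mesh vanishes. The limit is identified by a martingale theorem and the marginal law of the sample from [11]. The distribution function is obtained separately, from the posterior characterization in [11].

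None of these results is needed here. The likelihood of $n$ observations contains the factor $T^{-n}$, where $T$ is the total mass before normalization. This factor cancels in the Cauchy–Stieltjes transform of order $n$ of the mean, and that transform is the inner integral in the density formula of [12]. The outer integral is a beta integral that lowers the order from $n$ to $1$. What remains is the Cauchy kernel.

Several ingredients are due to others. Our first step is an instance of the Poisson partition calculus of James [8], which also underlies [11]; we give it in full. Matching a power of the total mass with the order of a Stieltjes transform is a device of Vershik, Yor and Tsilevich [21], developed in [8], Section 6, and in [9]. Inversion formulae of the same shape appear in [2, 20] and in [10], equation (20). For $n=1$, the formula is of the classical type for ratios discussed in [1]. The reduction of the distribution function to the sign of a linear functional comes from [7], and we use it as [12, 17] do. Our contribution is to read the formula of [12] as a Stieltjes inversion and to regularize it so that every interchange of integrals follows from one elementary bound.

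Theorem 3.1 of [12] is false as printed, so what we prove is a corrected statement. The changes are listed in Remark 3.1. The class of priors and functionals is the same as in [12].

Section 2 fixes notation and states the textbook facts we use. Section 3 contains the results for NRMI's and for their mixtures. Section 4 treats three examples, which show why the corrections are needed. The proofs are in the Appendix.

## 2. Preliminaries and basic definitions

Let $\mathbb X$ be a Polish space and $\mathbb R^+=(0,\infty)$. Let $N$ be a Poisson random measure on $\mathbb R^+\times\mathbb X$ with intensity $\nu(\mathrm dv,\mathrm dx)=\rho(\mathrm dv|x)\alpha(\mathrm dx)$, where $\alpha$ is $\sigma$-finite and non-atomic. Put

$$\tilde\mu(f)=\int vf(x)\,N(\mathrm dv,\mathrm dx),\qquad \psi(f)=\int(1-\mathrm e^{-vf(x)})\,\nu(\mathrm dv,\mathrm dx).$$

Constants are identified with constant functions. As in [12], we fix a measurable $g:\mathbb X\to\mathbb R$ and assume that

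$$\nu(\mathbb R^+\times\mathbb X)=\infty,\qquad\psi(1)<\infty,\qquad\psi(|g|)<\infty.\tag{1}$$

Then $T=\tilde\mu(\mathbb X)\in(0,\infty)$ and $\tilde\mu(|g|)<\infty$ almost surely.

**Definition 2.1.** *The random probability measure $\tilde P=\tilde\mu/T$ is called an NRMI, and $M=\tilde P(g)$ is its mean.*

Write $K_b(x)=b/[\pi(b^2+x^2)]$ for the Cauchy kernel. The main proof uses four standard facts.

*The exponential formula* ([13], Section 3.2). If $\operatorname{Re}f\ge0$ and $|f|\le c(1+|g|)$, then

$$\mathbb E[\mathrm e^{-\tilde\mu(f)}]=\mathrm e^{-\psi(f)}.\tag{2}$$

*The Mecke formula* ([14], Theorem 4.4). For measurable $\Phi\ge0$,

$$\mathbb E\sum\Phi(\omega_1,\dots,\omega_r;N)=\int\mathbb E\Big[\Phi\Big(\omega_1,\dots,\omega_r;N+\sum_{j=1}^r\delta_{\omega_j}\Big)\Big]\prod_{j=1}^r\nu(\mathrm d\omega_j),\tag{3}$$

where the first sum is over ordered $r$-tuples of distinct points of $N$.

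*Fatou's theorem* ([4], Theorem I.5.3). If $m$ is a finite measure on $\mathbb R$, then, as $b\downarrow0$, $K_b*m$ converges Lebesgue-a.e. to the density of the absolutely continuous part of $m$.

*The inversion formula of Gurland and Gil-Pelaez* [5, 6]. For any real random variable $Z$,

$$\frac{\mathbb P(Z<0)+\mathbb P(Z\le0)}2=\frac12-\frac1\pi\lim_{\eta\downarrow0,\,R\uparrow\infty}\int_\eta^R\operatorname{Im}\mathbb E[\mathrm e^{\mathrm itZ}]\,\frac{\mathrm dt}t.\tag{4}$$

## 3. Posterior distribution of means

### 3.1. Means of NRMI's

Given $\tilde\mu$, let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample from $\tilde P$. Its ties define a partition $\boldsymbol\pi=\{C_1,\dots,C_r\}$ of $\{1,\dots,n\}$, with blocks ordered by their least elements. Let $n_j=|C_j|$ and let $X_j^*$ be the value observed on $C_j$. We write $\mathbb P^{\mathbf X}$ and $\mathbb E^{\mathbf X}$ for posterior probability and expectation, and $\mathbb F^{\mathbf X}(\sigma)=\mathbb P^{\mathbf X}(M\le\sigma)$.

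With $\tau_m(w|x)=\int_{\mathbb R^+}v^m\mathrm e^{-wv}\rho(\mathrm dv|x)$, set

$$L(f)=\mathrm e^{-\psi(f)}\prod_{j=1}^r\tau_{n_j}\big(f(X_j^*)\,|\,X_j^*\big),\qquad D=\int_0^\infty u^{n-1}L(u)\,\mathrm du,\tag{5}$$

and, for $t>0$,

$$\chi_g(t,z)=\frac{L(\mathrm it(z-g))}{\pi D}.\tag{6}$$

This is always defined for $\operatorname{Im}z<0$. For real $z$, it is the function (15) of [12]. In that case the integrals $\tau_{n_j}$ converge absolutely exactly when $L(0)<\infty$.

Finally, for a function $\chi(t,z)$ and $\sigma\in\mathbb R$, put

$$\mathcal I_\sigma[\chi]=\begin{cases}\displaystyle\int_0^\infty\operatorname{Re}\chi(t,\sigma)\,\mathrm dt,&n=1,\\[3mm]\displaystyle(n-1)\int_{-\infty}^\sigma\int_0^\infty(\sigma-z)^{n-2}t^{n-1}\operatorname{Re}\{(-\mathrm i)^{n-1}\chi(t,z)\}\,\mathrm dt\,\mathrm dz,&n\ge2.\end{cases}\tag{7}$$

The real part in the second line equals $(-1)^{p+1}\operatorname{Im}\chi$ if $n=2p$ and $(-1)^p\operatorname{Re}\chi$ if $n=2p+1$. These are the two cases distinguished in [12].

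**Theorem 3.1.** *Assume (1). For almost every sample, $0<D<\infty$ and the following hold.*

(i) *Suppose that $L(0)<\infty$, and let $S$ be the set of $\sigma$ for which the integral $\mathcal I_\sigma[\chi_g]$ converges absolutely. On $S$, the posterior distribution of $M$ is absolutely continuous, with density $p(\sigma)=\mathcal I_\sigma[\chi_g]$.*

(ii) *With no further assumption, the integral*

$$p_\varepsilon(\sigma)=\mathcal I_\sigma\big[\chi_g\big(t,\,z-\mathrm i\varepsilon(1+\sigma-z)\big)\big]\tag{8}$$

*converges absolutely for all $\varepsilon>0$ and $\sigma\in\mathbb R$. As $\varepsilon\downarrow0$, $p_\varepsilon$ converges a.e. to the density of the absolutely continuous part of the posterior distribution of $M$. Moreover, $\int_a^bp_\varepsilon\to\mathbb F^{\mathbf X}(b)-\mathbb F^{\mathbf X}(a)$ for all continuity points $a<b$ of $\mathbb F^{\mathbf X}$.*

(iii) *With no further assumption, for every $\sigma$,*

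$$\frac{\mathbb F^{\mathbf X}(\sigma-)+\mathbb F^{\mathbf X}(\sigma)}2=\frac12-\frac1\pi\lim_{\eta\downarrow0,\,R\uparrow\infty}\int_\eta^R\frac1t\int_0^\infty\frac{u^{n-1}}D\operatorname{Im}L\big(u-\mathrm it(g-\sigma)\big)\,\mathrm du\,\mathrm dt.\tag{9}$$

To compare (9) with [12], let $\psi^{(u)}$ be the exponent associated with $\mathrm e^{-uv}\nu(\mathrm dv,\mathrm dx)$. Let $J_1,\dots,J_r$ be independent, with laws proportional to $v^{n_j}\mathrm e^{-uv}\rho(\mathrm dv|X_j^*)$. By (5),

$$L(u+f)=L(u)\,\mathrm e^{-\psi^{(u)}(f)}\,\mathbb E\big[\mathrm e^{-\sum_jf(X_j^*)J_j}\big].$$

The latent density $f_{U_n}^{\mathbf X}(u)$ of [12] is $u^{n-1}L(u)/D$. Hence the inner integrand in (9) is the product $\zeta_g(\sigma;u,t)f_{U_n}^{\mathbf X}(u)$ in equation (16) there.

Absolute continuity can also be checked on the intensity, without estimating any integral.

**Proposition 3.1.** *Suppose that $\rho(\cdot|x)$ is absolutely continuous for $\alpha$-almost every $x$, and that*

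$$\nu(\mathbb R^+\times\{g\ne c\})=\infty\qquad\text{for every }c\in\mathbb R.\tag{10}$$

*Then, almost surely, the posterior distribution of $M$ is absolutely continuous. Its density is therefore $\lim_{\varepsilon\downarrow0}p_\varepsilon$.*

If $\rho(\mathbb R^+|x)=\infty$ for all $x$, condition (10) says only that $g$ is not $\alpha$-a.e. constant. The proposition thus covers all non-degenerate means of Dirichlet, extended gamma, generalized gamma and stable NRMI's.

*Remark 3.1.* Our statement differs from Theorem 3.1 of [12] in three respects.

(a) For $n\ge2$, equation (14) of [12] has $(\sigma-z)^{n-1}$ where (7) has $(n-1)(\sigma-z)^{n-2}$. The printed expression is not a density (Section 4.1). This appears to be a misprint, since the fractional integral in equation (46) of [12] has the exponent $n-2$.

(b) In [12], absolute continuity is asserted without conditions, and convergence of the density integral is taken for granted. If that integral exists in Lebesgue's sense for every $\sigma$, then $S=\mathbb R$ and (i) gives the whole assertion. Existence as an iterated integral is not enough (Section 4.2), and in general the posterior can be singular (Section 4.3). Part (ii) covers these cases too.

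(c) At an atom, for instance when $g$ is constant, (9) gives the midpoint of the jump. At every other point it gives $\mathbb F^{\mathbf X}(\sigma)$. The integral in $t$ is read as improper at both ends.

*Remark 3.2.* The proof rests on the identity

$$\mathbb E^{\mathbf X}\big[T^n\mathrm e^{-\tilde\mu(f)}\big]=\Gamma(n)\,L(f)/D.\tag{11}$$

It holds for $f=w+\mathrm isg$ with $s\in\mathbb R$ and $\operatorname{Re}w>0$, and also with $\operatorname{Re}w=0$ if $L(0)<\infty$. A gamma integral turns it into the Stieltjes transform mentioned in the Introduction:

$$\pi\int_0^\infty t^{n-1}\chi_g(t,z)\,\mathrm dt=\mathbb E^{\mathbf X}\big[\{\mathrm i(z-M)\}^{-n}\big],\qquad\operatorname{Im}z<0.\tag{12}$$

### 3.2. Means of mixtures of NRMI

Let $k(y,x)$ be jointly measurable and, for each $x$, a probability density with respect to a $\sigma$-finite measure $\lambda$ on a Polish space $\mathbb Y$. Given $\tilde\mu$, let $\mathbf Y=(Y_1,\dots,Y_n)$ be an i.i.d. sample from the distribution $\tilde Q$ with density $\int k(\cdot,x)\tilde P(\mathrm dx)$.

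For a measurable $g:\mathbb Y\to\mathbb R$, assume that $h^*(x)=\int|g(y)|k(y,x)\lambda(\mathrm dy)$ is finite and that (1) holds with $h^*$ in place of $|g|$. Then $\tilde Q(g)=\tilde P(h)$, where $h(x)=\int g(y)k(y,x)\lambda(\mathrm dy)$. Define

$$L^{\mathbf Y}(f)=\mathrm e^{-\psi(f)}\sum_{\boldsymbol\pi}\prod_{j=1}^r\int_{\mathbb X}\tau_{n_j}(f(x)|x)\prod_{i\in C_j}k(Y_i,x)\,\alpha(\mathrm dx),\tag{13}$$

where the sum is over all partitions of $\{1,\dots,n\}$.

**Theorem 3.2.** *Theorem 3.1 and Proposition 3.1 hold for the posterior distribution of $\tilde Q(g)$ given $\mathbf Y$, with $h$ and $L^{\mathbf Y}$ in place of $g$ and $L$ throughout.*

With these substitutions, (6) becomes the function $\xi_h$ of [12]. We therefore recover Theorem 3.2 of that paper, corrected as in Remark 3.1.

## 4. Applications

### 4.1. Generalized gamma NRMI's

Let $\alpha$ be finite and $\rho(\mathrm dv)=\gamma\,\Gamma(1-\gamma)^{-1}v^{-1-\gamma}\mathrm e^{-v}\mathrm dv$, with $0<\gamma<1$. Then $L(0)<\infty$ and $\psi(f)=\int[(1+f)^\gamma-1]\,\mathrm d\alpha$.

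If $g$ is not $\alpha$-a.e. constant, then $\alpha\circ g^{-1}$ charges two disjoint compact intervals. Hence $\int|z-g|^\gamma\mathrm d\alpha\ge c(1+|z|)^\gamma$ for some $c>0$ and all real $z$. Since $\operatorname{Re}(1+\mathrm iy)^\gamma\ge\cos(\pi\gamma/2)|y|^\gamma$, we get

$$|\chi_g(t,z)|\le C\mathrm e^{-c't^\gamma(1+|z|)^\gamma},\qquad\int_0^\infty t^{n-1}|\chi_g(t,z)|\,\mathrm dt\le\frac{C'}{(1+|z|)^n}.$$

Thus $S=\mathbb R$, and Theorem 3.1(i) gives the posterior density on the whole line.

Now take $n=2$ and $g=\mathbb 1_A$, with $0<\alpha(A)<\alpha(\mathbb X)$. Put $G(z)=\int_0^\infty t\operatorname{Im}\chi_g(t,z)\,\mathrm dt$. The continuous density $p(\sigma)=\int_{-\infty}^\sigma G$ vanishes on $(-\infty,0)$, so $G=0$ a.e. there. The expression printed in [12] is then

$$\int_{-\infty}^\sigma(\sigma-z)G(z)\,\mathrm dz=\int_0^\sigma p(z)\,\mathrm dz=\mathbb F^{\mathbf X}(\sigma).$$

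It equals $1$ for all $\sigma\ge1$, so it is not a density.

### 4.2. The Dirichlet process

Let $\rho(\mathrm dv)=v^{-1}\mathrm e^{-v}\mathrm dv$, $\alpha(A)=\alpha(A^c)=1$ and $g=\mathbb 1_A$. Suppose that $n=2$ and both observations lie in $A^c$. By conjugacy, the posterior density of $M$ is $p(\sigma)=3(1-\sigma)^2\mathbb 1_{(0,1)}(\sigma)$. Also,

$$\chi_g(t,z)=\frac6{\pi\,(1+\mathrm it(z-1))(1+\mathrm itz)^3}.$$

By (12), $\int_0^\infty t\operatorname{Im}\chi_g(t,z-\mathrm i\delta)\,\mathrm dt=(K_\delta*p)'(z)$ for real $z$. Letting $\delta\downarrow0$, with dominated convergence on the left, shows that the inner integral in (7) equals $p'(z)$ for $z\notin\{0,1\}$.

The iterated integral therefore exists. For $0<\sigma<1$, however, it equals $3(1-\sigma)^2-3<0$, because it misses the jump of $p$ at the origin. So absolute convergence cannot be dropped from Theorem 3.1(i). Part (ii) gives the correct density.

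### 4.3. An NRMI with a singular mean

Absolute continuity plainly fails when $g$ is constant. It can also fail for a homogeneous NRMI that satisfies (10).

**Proposition 4.1.** *Let $\alpha$ be Lebesgue measure on $[0,1]$, $\rho=\sum_{m\ge1}\delta_{\exp(-m^2)}$ and $g=\mathbb 1_{[0,1/2]}$. Then (1) and (10) hold, but for every $n$ the posterior distribution of $M$ is almost surely singular.*

## 5. Concluding remarks

The Poisson structure enters the proof of Theorem 3.1 only through (11). The rest uses only that $T$ is positive and $M$ is real. This is why one identity gives both the density and the distribution function, and why mixtures need no new inversion argument.

The slope in (8) is what removes the need for moment assumptions on $M$. Along a horizontal line, the integrand in (12) does not decay uniformly in $M$. Along the sloping half-line, it is bounded by $\varepsilon^{-n}(1+\sigma-z)^{-n}$, which is integrable against $(\sigma-z)^{n-2}$.

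## Appendix

**Proof of Theorem 3.1.**

*Step 1: the identity (11).* Since $\alpha$ is non-atomic, distinct points of $N$ almost surely have distinct locations. Fix a partition $\boldsymbol\pi_0$ with block sizes $n_1,\dots,n_r$. Given $N$ and distinct points $(v_j,x_j)$ of $N$, the probability that $\boldsymbol\pi=\boldsymbol\pi_0$ and $X_j^*=x_j$ for all $j$ is $T^{-n}\prod_jv_j^{n_j}$.

Sum over these points and apply (3). On $\{\boldsymbol\pi=\boldsymbol\pi_0\}$, the joint law of $(X_1^*,\dots,X_r^*)$ and $\tilde\mu$ is therefore $\alpha^{\otimes r}(\mathrm d\mathbf x)\Lambda_{\mathbf x}(\mathrm d\mu)$, where

$$\int F\,\mathrm d\Lambda_{\mathbf x}=\int_{(\mathbb R^+)^r}\mathbb E\bigg[\frac{F(\tilde\mu+\sum_jv_j\delta_{x_j})}{(T+\sum_jv_j)^n}\bigg]\prod_{j=1}^rv_j^{n_j}\rho(\mathrm dv_j|x_j).\tag{14}$$

So, at almost every observed $\mathbf x$, the measure $\Lambda_{\mathbf x}$ has finite positive mass, and its normalization is the posterior law of $\tilde\mu$.

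Take $F(\mu)=\mu(\mathbb X)^n\mathrm e^{-\mu(f)}$ with $f=w+\mathrm isg$. This function is bounded if $\operatorname{Re}w>0$, while $\int|F|\,\mathrm d\Lambda_{\mathbf x}=L(0)$ if $\operatorname{Re}w=0$. The denominator in (14) cancels, and (2) gives $\int F\,\mathrm d\Lambda_{\mathbf x}=L(f)$. Taking $f=u$ and integrating against $u^{n-1}\mathrm du$ shows that the mass of $\Lambda_{\mathbf x}$ is $D/\Gamma(n)$. This proves that $0<D<\infty$ and that (11) holds.

*Step 2: reduction to the Cauchy kernel.* We treat two regularizations together. For $\delta>0$ and real $z$, put

- for part (i): $W=1/T$ and $\chi^\delta(t,z)=\mathrm e^{-\delta t}\chi_g(t,z)$;
- for part (ii): $W=1$ and $\chi^\delta(t,z)=\chi_g(t,z-\mathrm i\delta)$.

In both cases, (11) gives $\mathbb E^{\mathbf X}[W^{-n}]<\infty$ and

$$\pi\chi^\delta(t,z)=\frac1{\Gamma(n)}\mathbb E^{\mathbf X}\big[T^n\mathrm e^{-tT\{\delta W+\mathrm i(z-M)\}}\big].$$

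By the gamma integral,

$$\pi\int_0^\infty t^{n-1}\chi^\delta(t,z)\,\mathrm dt=\mathbb E^{\mathbf X}\big[\{\delta W+\mathrm i(z-M)\}^{-n}\big].\tag{15}$$

The same computation with absolute values gives $\delta^{-n}\mathbb E^{\mathbf X}[W^{-n}]$, which justifies Fubini's theorem. The case $W=1$ is (12).

Now write $y=\sigma-z$, choose $\delta=\varepsilon(1+y)$ and put $q_\varepsilon(\sigma)=\mathcal I_\sigma[\chi^\delta]$. For part (ii), $q_\varepsilon=p_\varepsilon$. If $n\ge2$, the bound just obtained is integrable against $y^{n-2}\mathrm dy$. Hence $q_\varepsilon(\sigma)$ converges absolutely, and the integrals may be taken in any order.

With $B=\varepsilon W$, the expression in braces in (15) is $a+by$, where $a=B+\mathrm i(\sigma-M)$ and $b=B-\mathrm i$. For $n\ge2$,

$$(n-1)\int_0^\infty\frac{y^{n-2}}{(a+by)^n}\,\mathrm dy=\frac1a\bigg[\Big(\frac y{a+by}\Big)^{n-1}\bigg]_0^\infty=\frac1{ab^{n-1}}.$$

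Since $-\mathrm i/b=(1+\mathrm iB)^{-1}$, we obtain

$$q_\varepsilon(\sigma)=\frac1\pi\operatorname{Re}\mathbb E^{\mathbf X}\bigg[\frac{(1+\mathrm iB)^{1-n}}{B+\mathrm i(\sigma-M)}\bigg].\tag{16}$$

For $n=1$, this is the real part of (15) at $y=0$.

Now $\operatorname{Re}(1/a)=\pi K_B(\sigma-M)$ and $|(1+\mathrm iB)^{1-n}-1|\le(n-1)B$. Therefore

$$\big|q_\varepsilon(\sigma)-\mathbb E^{\mathbf X}[K_B(\sigma-M)]\big|\le n\,\mathbb E^{\mathbf X}\bigg[\frac B{|B+\mathrm i(\sigma-M)|}\bigg].\tag{17}$$

The right-hand side is at most $n$. It tends to $0$ as $\varepsilon\downarrow0$, unless $\sigma$ is one of the countably many posterior atoms of $M$. Thus, for every bounded Borel set $E$,

$$\int_Eq_\varepsilon(\sigma)\,\mathrm d\sigma-\mathbb E^{\mathbf X}[(K_B*\mathbb 1_E)(M)]\longrightarrow0.\tag{18}$$

*Step 3: part (i).* Let $H(\sigma)$ be the integral $\mathcal I_\sigma[\chi_g]$ with its integrand replaced by its absolute value, so that $S=\{H<\infty\}$. The regularization multiplies the integrand by $\mathrm e^{-\varepsilon t(1+y)}$. Hence $|q_\varepsilon|\le H$, and $q_\varepsilon\to p$ on $S$.

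Fix a compact set $E$ on which $H$ is bounded, say by $c$. Since $B=\varepsilon/T$, we have $K_B(x)\ge T/[\pi\varepsilon(1+T^2)]$ for $|x|\le\varepsilon$. By (17),

$$\mathbb E^{\mathbf X}\Big[\frac T{1+T^2}\,\mathbb 1\{|M-\sigma|\le\varepsilon\}\Big]\le\pi(c+n)\varepsilon\qquad(\sigma\in E,\ \varepsilon>0).$$

A Lebesgue-null subset of $E$ can be covered by intervals centered in $E$ with arbitrarily small total length. As $T/(1+T^2)>0$, such a subset contains $M$ with posterior probability zero.

As $b\downarrow0$, $K_b*\mathbb 1_E\to\mathbb 1_E$ everywhere outside the closed set $E$ and, by Fatou's theorem, a.e. on $E$. The convergence therefore holds at $M$, $\mathbb P^{\mathbf X}$-almost surely. Dominated convergence in (18) gives

$$\int_Ep(\sigma)\,\mathrm d\sigma=\mathbb P^{\mathbf X}(M\in E).$$

By inner regularity, this extends to all bounded Borel subsets of $\{H\le c\}$, for every $c$. In particular, $p\ge0$ a.e. on $S$, and monotone convergence extends the equality to all Borel subsets of $S$.

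*Step 4: part (ii).* Here $B=\varepsilon$. The a.e. convergence follows from (17) and Fatou's theorem. The last assertion follows from (18) with $E$ an interval, because $K_\varepsilon*\mathbb 1_E\to\mathbb 1_E$ boundedly away from its endpoints.

*Step 5: part (iii).* Take $f=u-\mathrm it(g-\sigma)$ in (11) and integrate against $u^{n-1}\mathrm du/\Gamma(n)$. Since $\int_0^\infty u^{n-1}T^n\mathrm e^{-uT}\mathrm du=\Gamma(n)$, Fubini's theorem gives

$$\mathbb E^{\mathbf X}\big[\mathrm e^{\mathrm itT(M-\sigma)}\big]=\frac1D\int_0^\infty u^{n-1}L\big(u-\mathrm it(g-\sigma)\big)\,\mathrm du.$$

Apply (4) to $Z=T(M-\sigma)$, which has the sign of $M-\sigma$. $\square$

**Proof of Proposition 3.1.** In (14), put $c=g(x_1)$. The mean of $g$ under the normalization of $\tilde\mu+\sum_jv_j\delta_{x_j}$ is

$$c+\frac V{T+v_1+\dots+v_r},\qquad V=\tilde\mu(g-c)+\sum_{j\ge2}v_j(g(x_j)-c).$$

Under the prior, $\tilde\mu(g-c)$ is infinitely divisible, and by (10) its Lévy measure is infinite. An infinitely divisible law with infinite Lévy measure has no atoms ([19], Theorem 27.4). So, for fixed $v_2,\dots,v_r$, we have $V\ne0$ almost surely.

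The displayed mean is then a smooth function of $v_1$ with non-vanishing derivative. The values of $v_1$ that it maps into a given Lebesgue-null set form a Lebesgue-null set, hence a $\rho(\cdot|x_1)$-null set. Integrating first over $v_1$ in (14) proves absolute continuity. Theorem 3.1(ii) identifies the density. $\square$

**Proof of Theorem 3.2.** Given $\tilde\mu$, the sample has density $T^{-n}\prod_i\tilde\mu(k(y_i,\cdot))$ with respect to $\lambda^{\otimes n}$. By Bayes' theorem, for almost every $\mathbf y$,

$$\mathbb E\big[T^n\mathrm e^{-\tilde\mu(f)}\,\big|\,\mathbf Y=\mathbf y\big]=c_{\mathbf y}\,\mathbb E\Big[\mathrm e^{-\tilde\mu(f)}\prod_{i=1}^n\tilde\mu(k(y_i,\cdot))\Big],$$

where $0<c_{\mathbf y}<\infty$ does not depend on $f$.

Expand the product as a sum over $n$-tuples of points of $N$, and group the terms by their ties. By (3) and (2), the right-hand side equals $c_{\mathbf y}L^{\mathbf y}(f)$. This holds first for constant $f\ge0$, where all terms are non-negative. That case supplies the absolute convergence needed for $f=w+\mathrm ish$, when $\operatorname{Re}w>0$ or when $\operatorname{Re}w=0$ and $L^{\mathbf y}(0)<\infty$.

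Taking $f=u$ and integrating against $u^{n-1}\mathrm du$ gives $c_{\mathbf y}=\Gamma(n)/D$. So (11) holds, and Steps 2–5 apply unchanged.

Under the hypotheses of Proposition 3.1 for $h$, the prior law of $\tilde P(h)$ is absolutely continuous, being an average of the posteriors given $\mathbf X$. By Bayes' theorem, it dominates the posterior law given $\mathbf Y$. $\square$

**Proof of Proposition 4.1.** Conditions (1) and (10) hold because $\rho$ has infinite mass and a finite first moment. Let $N_m$ be the number of jumps of size $\mathrm e^{-m^2}$, a Poisson variable with mean $1$. By the Borel–Cantelli lemma, the events

$$\Omega_c=\{T\ge1/c\text{ and }N_m\le cm\text{ for all }m\},\qquad c=1,2,\dots,$$

have a union of probability one.

On $\Omega_c$, for all $\ell$ large enough in terms of $c$, the mean $M$ is within $\eta_\ell=c^2\sum_{m>\ell}m\mathrm e^{-m^2}$ of the mean computed from the jumps with $m\le\ell$. The latter depends only on the numbers of jumps of each size in the two halves of $[0,1]$, so it takes at most $(c\ell+1)^{2\ell}$ values.

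Since $(c\ell+1)^{2\ell}\eta_\ell\to0$, the values of $M$ on $\Omega_c$ lie in a deterministic Lebesgue-null Borel set. The union of these sets over $c$ has prior probability one, and hence posterior probability one almost surely. $\square$
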